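# The Price of Non-Preemption in VM Scheduling: A Quarter-Power Law for Large Clusters in Heavy Traffic

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much delay a cloud cluster must incur because running virtual machines (VMs) cannot be interrupted or moved. The cluster has $L$ identical servers with general packing constraints, Poisson arrivals, exponential service times and load $1-\epsilon$. We assume a single bottleneck, unequal VM sizes at that bottleneck, and a mild condition on ties. For large $L$ and $L^{-3/2}\le\epsilon=O(L^{-1/2})$, we prove that the optimal non-preemptive mean queueing delay exceeds the preemptive optimum by a factor $1+\Theta((\epsilon^2L)^{1/4})$. If the sizes are distinct, we also find the order of the gap for every smaller $\epsilon$, where two further terms appear. In particular, as $L\to\infty$ with $\epsilon^2L$ bounded, non-preemption is asymptotically free if and only if $\epsilon^2L\to0$. It costs a constant factor throughout the Halfin–Whitt regime, in contrast with many-server queues without packing. The lower bounds cover all policies that do not know service times in advance. The matching policies are centralized and use the arrival rates.

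## 1 Introduction

A cloud operator packs VMs of several types into physical servers. Because interrupting a VM is expensive, the operator would like to leave each one in place until it finishes. Changing the mix of VMs on a server can then require holding resources idle until enough of them have left.

Psychas and Ghaderi [15] turned this into a scheduling principle. In their algorithm a server whose configuration has become poor *stalls*: it admits nothing until it is empty, and then adopts a better configuration. They prove throughput guarantees and show by simulation that the delay is low. This leaves a basic question. How low can the delay of a non-preemptive scheduler be, and can a large cluster do as well without preemption as with it?

### 1.1 Motivations and Challenges

Non-preemption costs no throughput [8, 13], so its price can only show up in delay. Two effects compete as the cluster grows. One stalled server becomes a smaller fraction of the capacity, but demand fluctuates faster, so more servers must be reconfigured.

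A rough calculation shows how they balance. An optimal preemptive scheduler keeps nearly all the backlog in one VM type. Suppose we imitate it by holding the other queues in a band of width $B$. Noise crosses the band in time $B^2/L$, and cancelling it requires reconfiguring about $L/B$ servers. On average, then, $L^2/B^3$ servers are stalled. The spare capacity is $\epsilon L$ and the backlog is of order $1/\epsilon$, so each stalled server adds about $1/(\epsilon^2L)$ waiting jobs. The excess backlog is
$$B+\frac{L}{\epsilon^2B^3},$$
which is smallest at $B\asymp L^{1/4}\epsilon^{-1/2}$.

*The lower bound.* A general policy need not empty a server to reconfigure it. It can make some changes for free, and it can prepare servers while capacity is idle anyway. We must show that none of this improves the order.

*The upper bound.* A queue that empties also wastes capacity. Preventing this with a wider band would lose a logarithmic factor. The queues must be steered tightly, even though reconfigurations take random time.

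### 1.2 Contributions

Our results hold under the two assumptions of Section 2, for large $L$ and bounded $\epsilon^2L$.

- **The order of the price of non-preemption.** For $\epsilon\ge L^{-3/2}$, the optimal mean queue lengths with and without preemption differ by $\Theta(L^{1/4}\epsilon^{-1/2})$. For distinct sizes, a three-term formula covers all smaller $\epsilon$, uniformly in $L$.
- **An asymptotically delay-optimal non-preemptive algorithm.** Given the arrival rates, a stalling algorithm attains the preemptive optimum, including its leading constant, whenever $L\to\infty$ and $\epsilon^2L\to0$.
- **A separation under square-root staffing.** If $\epsilon\asymp L^{-1/2}$, every non-preemptive policy loses a constant factor.

### 1.3 Related Work

Non-preemptive VM scheduling has mostly been analyzed for throughput [8, 13, 15]. Delay analyses exist for particular policy families, such as Markovian service rate policies [5] and Quickswap [4]. Heavy-traffic optimality under general service constraints is known for systems of fixed size when preemption is allowed [14, 18, 21]. Many-server results cover a single pool of resources [10], or the number of occupied servers when jobs never wait [19]. We know of no earlier sharp comparison of the two optimal delays under general packing constraints.

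The closest comparison is for ordinary multiclass queues in the Halfin–Whitt regime [9]. Atar, Mandelbaum and Reiman [2] show that non-preemptive policies asymptotically attain the optimal discounted cost of work-conserving preemptive ones. Ata and Gurvich [1] bound the gap. Our separation shows that packing changes the picture.

Costly changes of service rate also arise in queues with setups [17], switches with reconfiguration delay [20], and Brownian drift control [16]. We borrow stalling from [15], placeholder jobs from [8], safety stocks from work such as [3], and the quadratic drift argument from [6]. Steering harder near the edge of a band is in the spirit of the pursuit problem in [12].

### 1.4 Notations

We write $|\cdot|$ for the $\ell_1$ norm, $\|\cdot\|_p$ for the $L^p$ norm of a random variable, and $z^\pm$ for positive and negative parts. The all-ones vector is $\mathbf 1$. Positive constants $c,C$ may change from line to line and never depend on $L$, $\epsilon$ or the policy. The relation $f\asymp g$ means $cg\le f\le Cg$.

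## 2 System Model

**Servers and jobs.** There are $L$ servers and $J$ job (VM) types. A server can hold any configuration $k$ in a finite set $\mathcal K\subset\mathbb N_0^J$. This set contains the unit vectors and is closed under removing jobs. Let $K=\max_{k\in\mathcal K}|k|$. Type-$j$ jobs arrive as a Poisson process of rate $\lambda_j$ and need exponential service of rate $\mu_j$, all independently. The workload $\rho_j=\lambda_j/\mu_j$ satisfies
$$\rho=(1-\epsilon)Lx,\qquad \epsilon>0.$$
The data $\mathcal K,\mu,x$ are fixed, while $L$ and $\epsilon$ vary.

**Assumption 1 (single bottleneck).** The point $x$ lies in the relative interior of a facet $\{y\in\mathrm{Conv}(\mathcal K):a\cdot y=1\}$ with all $a_j>0$.

This is complete resource pooling [18], with every type using the bottleneck. We call $a_j$ the *size* of type $j$, and $b_j=a_j/\mu_j$ its *work*. Label the types so that $b_J=\max_jb_j$.

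**Assumption 2 (unequal sizes).** The sizes are not all equal, and every type with $b_j=b_J$ has size $a_J$.

The second condition is automatic if the maximizer is unique or if the service rates are equal.

**Policies.** The system starts empty, and jobs wait in central queues. A policy may use the parameters, the entire past and randomization, but not residual service times. It takes finitely many actions in bounded time, and simultaneous actions are treated as consecutive steps. A *non-preemptive* policy leaves each started job on its server until completion. A *preemptive* policy may interrupt and migrate jobs at no cost.

Let $Q_j$ and $S_j$ be the numbers of type-$j$ jobs waiting and in service. The cost of a policy is
$$q(\pi)=\limsup_{T\to\infty}\frac1T\,\mathbb E\int_0^T|Q(t)|\,dt .$$
Its infima over the two classes are $q_{\rm np}$ and $q_{\rm p}$. By Little's law, dividing by $|\lambda|$ converts queue lengths into delays.

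**Dynamics.** Put $Z=Q+S-\rho$. Then
$$Z_j(t)=Z_j(0)+M_j(t)-\mu_j\int_0^t(S_j-\rho_j)\,ds. \tag{1}$$
Here $M_j$ is the compensated count of arrivals minus completions. The $M_j$ are orthogonal martingales with unit jumps, whose predictable quadratic variations grow at rate $\lambda_j+\mu_jS_j\le CL$. The scheduler can observe them.

The *unused capacity* is $U=L-a\cdot S\ge0$. The *centered workload* $W=b\cdot Z$ has drift $U-\epsilon L$.

## 3 Basic Algorithm and Main Result

**Definition 1 (tight configurations).** A configuration is *tight* if $a\cdot k=1$. Let $\Lambda_L$ be the set of integer combinations of tight configurations whose coefficients sum to $L$. Let $s^*\in\Lambda_L$ be a point nearest to $Lx$, and put $\delta=|s^*-Lx|$.

**Lemma 1.** *Every point of the hyperplane $a\cdot y=L$ is within distance $C$ of $\Lambda_L$. In particular, $\delta\le C$. For large $L$, every $s\in\Lambda_L$ with $|s-Lx|\le cL$ can be written as $\sum_kN_k(s)k$, summed over tight $k$. The $N_k(s)\ge cL$ are integers with sum $L$, and*
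$$|N(s)-N(s')|\le C(1+|s-Lx|+|s'-Lx|).$$

*Proof.* Differences of tight configurations generate a lattice that spans $a^\perp$. This gives the first claim.

Write $x=\sum p_kk$ as a convex combination with $p_k>0$ for every tight $k$. Round $Lp$ to an integer vector $N^0$ with sum $L$. Fix a basis of the lattice, and write each basis vector as an integer combination of tight configurations with coefficient sum zero. Expanding $s-\sum N_k^0k$ in this basis gives $N(s)$ with $|N(s)-Lp|\le C(1+|s-Lx|)$. ∎

**Definition 2 (running and switching).** The cluster *runs* $s$ if $N_k(s)$ servers are assigned each tight configuration $k$ and are kept full. A vacant type-$j$ slot is filled at once from queue $j$. If that queue is empty, it is filled by a new *dummy* job, which is then treated as a real type-$j$ job.

A *switch* from $s$ to $s'$ at *speed* $v$ proceeds in rounds of unit length. In each round, $\lceil C_0v\rceil$ servers of each tight configuration stall. If, at the end of the round, $N(s)$ can be turned into $N(s')$ by reassigning servers that have emptied, this is done and the switch ends. In either case the stalled servers are refilled.

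The algorithm has a band width $B$ and three constants. In order, $C_0$ is chosen large, $c_0$ small and $A$ large. Set
$$n=A\Big(1+\frac LB\Big),\qquad \tau=\frac Bn,\qquad T_0=\frac{c_0B}{\delta+L/B},\qquad i^*=\Big\lfloor\frac{\log_2\tau}{12}\Big\rfloor .$$
The speeds $v_i$ and tolerances $d_i$ are
$$(v_i,d_i)=\begin{cases}\big(\min(8^in,c_0L),\ 2^{-i}B/16\big),&i\le i^*,\\ (n,\infty),&i>i^*.\end{cases}$$
Let $r=\max_{j<J}|Q_j-B|$. Movements of $M$ are measured in the maximum norm.

**Algorithm 1 (escalating stalls).** Start by running $s^*$, with $\lceil B\rceil$ dummy jobs in each queue $j<J$. Then repeat the following *cycle*.

1. *Quiet phase.* Run $s^*$ for time $T_0$, stopping early if $M$ moves by $B/8$.
2. *Correction phase.* Make attempts $i=0,1,\dots$ until one ends with $r\le B/4$. Attempt $i$ has four steps.
   - (a) Set $h=\max(r,B)/v_i$. Define $y$ by $y_j=\rho_j+(Q_j-B)/(\mu_jh)$ for $j<J$, and $a\cdot y=L$. Let $s\in\Lambda_L$ be nearest to $y$.
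   - (b) Switch to $s$ at speed $v_i$.
   - (c) Run $s$ for time $h$. Stop early once $M$ is at distance at least $d_i$ from its value at the start of the attempt.
   - (d) Switch back to $s^*$ at speed $v_i$.

Thus, when noise spoils an attempt, the algorithm retries with more servers and a smaller tolerance.

To state the result, let
$$\Delta=L^{1/4}\epsilon^{-1/2}+\epsilon^{-2/3}+\frac1\epsilon\sqrt{\frac\delta L},\qquad \omega=\epsilon\Delta,\qquad \sigma=\sum_j\frac{a_j^2x_j}{\mu_j},\qquad q_0=\frac{\sigma}{b_J\epsilon}.$$

**Theorem 2.** *Let Assumptions 1 and 2 hold, and fix $\bar\theta<\infty$. There are positive constants $L_0,\omega_0,c,C$, depending only on $\mathcal K,\mu,x,\bar\theta$, such that the following hold for $L\ge L_0$ and $\epsilon^2L\le\bar\theta$.*

1. *We have $q_{\rm p}\asymp1/\epsilon$ and $q_{\rm np}-q_{\rm p}\le C\Delta$.*
2. *If $\epsilon\ge L^{-3/2}$, or if the sizes are distinct, then $q_{\rm np}-q_{\rm p}\ge c\Delta$.*
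3. *If $\omega\le\omega_0$, then $|q_{\rm p}-q_0|\le C\omega^{1/3}\Delta$, and Algorithm 1 with $B=\Delta$ has cost at most $q_0+C\Delta$.*

The first term of $\Delta$ dominates when $\epsilon\ge L^{-3/2}$, so the theorem gives the following regimes.

| Regime | Order of $q_{\rm np}/q_{\rm p}-1$ |
|---|---|
| $\epsilon\asymp L^{-1/2}$ (Halfin–Whitt) | $1$ |
| $L^{-3/2}\le\epsilon\le L^{-1/2}$ | $(\epsilon^2L)^{1/4}$ |
| $\epsilon\le L^{-3/2}$, distinct sizes | $\epsilon^{1/3}+\sqrt{\delta/L}$ |

In particular, if $L\to\infty$ with $\epsilon^2L$ bounded, then $q_{\rm np}/q_{\rm p}\to1$ if and only if $\epsilon^2L\to0$. This equivalence does not need distinct sizes.

**Remark (the lattice term).** Example 1 of [15] has server capacity 6, job requirements 4 and 1, equal service rates, and $x=(1/2,4)$. With $L$ such servers, $\delta=0$ exactly when $L$ is even. For fixed large $L$ and $\epsilon\to0$, the gap is therefore $\Theta(\epsilon^{-2/3})$ for even $L$ and $\Theta(1/(\epsilon\sqrt L))$ for odd $L$.

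## 4 Proof of Main Result

We first show that a near-optimal policy needs short queues for certain types, and little waste when the workload is high. We then show that a non-preemptive policy cannot have both. After that we analyze Algorithm 1 and treat the Halfin–Whitt regime.

Throughout, $L$ is large, so $\epsilon$ is small. Put
$$\theta=\epsilon^2L,\qquad \Gamma(y)=\frac{(1+L/y)(\delta+L/y)}{\theta y}\asymp\frac{L}{\epsilon^2y^3}+\frac1{\epsilon^2y^2}+\frac{\delta}{\epsilon^2Ly}.$$
The function $\Gamma$ is decreasing. Each nonzero term on the right equals $y$ when $y$ is the corresponding term of $\Delta$. Hence
$$\Gamma(\Delta)\asymp\Delta,\qquad \Gamma(\kappa y)\le\kappa^{-3}\Gamma(y)\quad(0<\kappa\le1). \tag{2}$$
Also $\omega=\theta^{1/4}+\epsilon^{1/3}+\sqrt{\delta/L}$, which gives
$$\min(\Delta,\Delta^2/L)\ge\omega^{-2}. \tag{3}$$

### 4.1 A workload bound for all policies

Fix a policy of finite cost. We write $\langle f\rangle$ for the limit of $T^{-1}\mathbb E\int_0^Tf\,dt$ along an arbitrary fixed ultrafilter with $T\to\infty$. This average is linear and monotone, and $\langle|Q|\rangle\le q(\pi)$. Define
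$$\mathcal Ag=\sum_j\Big(\lambda_j\,[g(Z+e_j)-g(Z)]+\mu_jS_j\,[g(Z-e_j)-g(Z)]\Big).$$

**Lemma 3.** *Every policy of finite cost, preemptive or not, satisfies*
$$\langle S\rangle=\rho,\qquad\langle U\rangle=\epsilon L,\qquad\langle|Z_j|+|S_j-\rho_j|\rangle\le C(\langle Q_j\rangle+\sqrt L). \tag{4}$$
*For a suitable constant $c_1>0$, put*
$$R=c_1/\epsilon,\qquad m=\sum_{j:\,a_j\ne a_J}\langle Q_j\rangle,\qquad u=\langle U\,\mathbb 1\{W\ge R\}\rangle .$$
*If $\theta$ is small enough, then $\langle\mathbb 1\{W\ge3R\}\rangle\ge3/4$ and*
$$q(\pi)\ge q_0-C\theta^{1/3}/\epsilon+c\,(m+u/\theta). \tag{5}$$

The proof is in Appendix A.1.

### 4.2 Irreversibility of non-preemptive packing

A departing job can be replaced by several smaller ones without waste. The reverse change requires waiting with a partly empty server. The next lemma records this asymmetry in a potential $P$.

**Lemma 4.** *Under any non-preemptive policy there are adapted processes $\hat S\in\Lambda_L$ and $P\in\mathbb R$, changing only at placements and completions, with the following properties.*

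1. *$|\hat S-S|+|P-\mathbf 1\cdot(S-\rho)|\le CU$.*
2. *Placing one job changes $\hat S$ and $P$ by at most $C$. Either it raises $P$ by at least 1, or it preserves both $P$ and the number of jobs of each size in $\hat S$.*
3. *A completion preserves $\hat S$, and either preserves $P$ or lowers it by $K$. Completions that lower $P$ occur at rate at most $CU$.*

*Proof.* Let $\hat S$ be the sum, over servers, of the most recent tight configuration. Use an arbitrary tight configuration for a server that has not yet had one. Call a server *open* if it has never been tight, or has had at least two completions since it was last tight. With $H$ open servers, put
$$P=|\hat S|-KH-|\rho|.$$

Since $\mathcal K$ is finite, at most $CU$ servers are not tight. Open servers are among them, which gives (1). A server becomes open only through a completion while it is not tight, which gives (3).

For (2), only a placement that makes its server tight matters. If the server was open, then $H$ falls by 1 and $|\hat S|$ falls by at most $K-1$. Otherwise exactly one job has left since the server was last tight, and it has been replaced by jobs of the same total size. These are either one job of equal size, or at least two jobs. ∎

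### 4.3 Lyapunov analysis

**Proposition 5.** *There are constants $C_3,c_3$ such that the following holds for small $\theta$ and every non-preemptive policy of finite cost. Let $C_3(m+\sqrt L)\le y\le c_3/\epsilon$, and suppose that $y\le L$ or that the sizes are distinct. Then*
$$y+u/\theta\ge c\,\Gamma(y).$$

*Proof.* We construct a bounded function that noise pushes upward and placements cannot lower. Only waste can then compensate for the noise. Put
$$\beta=\frac{\delta+L/y}{y},\qquad\gamma=\min(1,y/L).$$
Since $y\ge\sqrt L$ and $\theta\le1$, we have $\gamma\ge\max(\epsilon,1/y)$.

*Step 1: a function with positive drift.* For each size $\alpha\ne a_J$ define
$$\xi_\alpha=\sum_{j:\,a_j=\alpha}\frac{Z_j}{\mu_j},\qquad\nu_\alpha=\sum_{j:\,a_j=\alpha}(\hat S_j-\rho_j).$$
Then $\mathcal A\xi_\alpha=-\nu_\alpha+O(U)$. Let $\psi_\alpha$ be $y\nu_\alpha/L$ truncated to $[-1,1]$, and set
$$\Phi=\sum_\alpha\phi(\xi_\alpha/y,\psi_\alpha),\qquad\phi(t,\psi)=\tfrac14\tanh^2t-\psi\tanh t.$$
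The operator $\mathcal A$ acts with $\hat S$ and $P$ held fixed.

Expand one summand at $t=\xi_\alpha/y$. Up to $O(U/y)$, the first-order term is
$$y^{-1}\nu_\alpha\big(\psi_\alpha-\tfrac12\tanh t\big)\operatorname{sech}^2t .$$
If $|\nu_\alpha|\ge L/y$, this is at least $|\nu_\alpha|\operatorname{sech}^2t/(2y)$. Otherwise it is at least $-L|t|/y^2$. Since $\partial_t^2\phi\ge\frac12-C|t|$, the second-order term is at least
$$\frac L{y^2}\Big(c-C\,\frac{|\xi_\alpha|+1}{y}\Big).$$

We claim that $L/y+|\nu|\ge c(\delta+L/y)$. For $y\le L$ this follows from $\delta\le C$. For distinct sizes, $a\cdot(\hat S-Lx)=0$ gives $\delta\le|\hat S-Lx|\le C(|\nu|+\epsilon L)$, and $\epsilon L\le L/y$.

Treating $|\xi|\le y$ and $|\xi|>y$ separately, we obtain
$$\mathcal A\Phi\ge c\beta-C\beta\,\frac{|\xi|+1}{y}-\frac{CU}y. \tag{6}$$

*Step 2: paying for placements.* Let $\chi=\chi_0(W/R)$, where $\chi_0$ is smooth and nondecreasing, equals 0 on $(-\infty,2]$, and equals 1 on $[3,\infty)$. Let $\zeta=(1-\epsilon|P|)^+$, and let $\bar P$ be $P$ truncated to $[-2/\epsilon,2/\epsilon]$. Define
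$$\Psi=\chi\cdot(\zeta\Phi+C_4\gamma\bar P).$$

A placement preserves $Z$. If it also preserves $P$, then it preserves $\nu$ and hence $\Psi$. Otherwise it raises $P$ by at least 1 and changes $\zeta\Phi$ by at most $C\gamma$. That change is zero unless $|P|<1/\epsilon$ before or after the placement, and in that case $\bar P$ rises by at least 1. So, for a large constant $C_4$, no placement lowers $\Psi$.

The drops of $P$ lower $\Psi$ at an expected rate of at most $C\gamma U\mathbb 1\{W\ge R\}$. Since $\Psi$ is bounded,
$$\langle\mathcal A\Psi\rangle\le C\gamma u. \tag{7}$$

*Step 3: averaging.* Taylor's formula gives
$$|\mathcal A\chi|\le C\epsilon U\mathbb 1\{W\ge R\}+C\theta,\qquad |\mathcal A(\chi\Phi)-\chi\mathcal A\Phi-\Phi\mathcal A\chi|\le C\epsilon L/y .$$
Combining these with (6) and $|\bar P|\le\min(|P|,2/\epsilon)$ yields
$$\mathcal A\Psi\ge c\beta\chi\zeta-C\beta\frac{|\xi|+1}y-C\Big(\theta+\frac{\epsilon L}y\Big)-C\gamma U\mathbb 1\{W\ge R\}-C\gamma\theta|P|. \tag{8}$$

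By (4), $\langle|\xi|+1\rangle\le Cy/C_3$. Next,
$$\mathbf 1\cdot(S-\rho)=\sum_j\Big(1-\frac{a_j}{a_J}\Big)(S_j-\rho_j)+\frac{\epsilon L-U}{a_J}.$$
Types of size $a_J$ drop out of the sum, so (4) and Lemma 4 give $\langle|P|\rangle\le Cy$. For small $c_3$ it follows that $\langle\chi\zeta\rangle\ge3/4-C\epsilon y\ge1/2$. Finally, $\theta+\epsilon L/y\le2c_3\beta$.

Take $C_3$ large and $c_3$ small. Then (7) and (8) give $\beta\le C\gamma(u+\theta y)$. Since $\beta/\gamma\ge\theta\,\Gamma(y)/2$, the proposition follows. ∎

### 4.4 Cost of Algorithm 1

We analyze the algorithm together with its *preemptive variant*. In that variant switches are instantaneous, and displaced jobs return to their queues.

In this subsection $Q$ and $S$ include dummy jobs, which can only increase the cost. Let $D_j(t)$ count the type-$j$ dummies created after initialization. Then (1) gains a term $D_j(t)$, which increases only at steps that leave $Q_j=0$. Hence
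$$W(t)=W(0)+b\cdot M(t)-\epsilon Lt+I(t),\qquad I(t)=\int_0^tU\,ds+b\cdot D(t). \tag{9}$$

Put $\iota=1$ for Algorithm 1 and $\iota=1/\tau$ for the variant. Let $t_k$ be the start of cycle $k$, and let $\mathbb E_k$ denote expectation given the history at that time.

**Lemma 6.** *Suppose $\epsilon B\le1$ and $\tau$ exceeds a large constant. Then every cycle ends almost surely, and $|S-\rho|\le CB$ at all times. During a quiet phase $|Q-Q(t_k)|\le CB$, and the phase lasts the full time $T_0$ with conditional probability at least $1/2$. For a suitable constant $C_2$,*
$$\mathbb E_k\int_{\text{cycle }k}(W-C_2B)^+\,dI\le C\iota n\,(|Q(t_k)|+B), \tag{10}$$
$$\mathbb E_k\int_{\text{cycle }k}(r-B)^+\,dt\le CB. \tag{11}$$
*In (10), $W$ is evaluated after any jump of $I$.*

The proof is in Appendix A.2.

**Proposition 7.** *Under the hypotheses of Lemma 6, if $\epsilon\iota\Gamma(B)$ is below a small constant, the cost is at most $q_0+CB+C\iota\Gamma(B)$.*

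*Proof.* In this proof, $O(\cdot)$ hides factors that may depend on $L,\epsilon,B$ but not on $T$. Let
$$V=\mathbb E\int_0^Tb\cdot Q\,dt,\qquad f=\iota n/T_0\asymp\iota\theta\,\Gamma(B).$$
After any time $t$, the quantity $Q_j+S_j$ is at most $\max(Q_j(t)+S_j(t),KL)$ plus the later arrivals. In particular, all moments below are finite.

By Lemma 6, the integral of $|Q|+B$ over quiet phase $k$ has conditional mean at least $cT_0(|Q(t_k)|+B)$. Summing (10) over the cycles begun by time $T$ therefore gives
$$\mathbb E\int_0^T(W-C_2B)^+dI\le Cf\,\mathbb E\int_0^{T+T_0}(|Q|+B)\,dt\le Cf(V+BT)+O(1+\mathbb E|W(T)|).$$

Itô's formula applied to (9) gives
$$\mathbb EW(T)^2+2\epsilon L\,\mathbb E\int_0^TW\,dt\le W(0)^2+\mathbb E[b\cdot M]_T+2\,\mathbb E\int_0^TW\,dI .$$
Here $W\ge b\cdot Q-CB$, and $\mathbb EI(T)=\epsilon LT+\mathbb EW(T)-W(0)$. Completions cannot outnumber the initial jobs, arrivals and dummies, so
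$$\mathbb E[b\cdot M]_T\le2\sigma LT+C\,\mathbb EI(T)+O(1).$$
The term $\mathbb EW(T)^2$ absorbs all terms of order $\mathbb E|W(T)|$, at a cost of $O(1)$. We are left with
$$(2\epsilon L-Cf)V\le(2\sigma L+C\epsilon LB+CfB)\,T+O(1).$$
Since $f/(\epsilon L)\asymp\epsilon\iota\Gamma(B)$ is small,
$$\limsup_{T\to\infty}V/T\le\sigma/\epsilon+CB+C\iota\Gamma(B).$$

The expected number of cycles begun by time $T$ is at most $2(T+T_0)/T_0$, and $T_0\ge c$. By (11), the long-run mean of $r$ is thus at most $CB$. The inequality $b_J|Q|\le b\cdot Q+C(B+r)$ completes the proof. ∎

### 4.5 The Halfin–Whitt regime

In this regime we have no formula for $q_{\rm p}$. We instead improve any given non-preemptive policy directly.

**Proposition 8.** *Fix $0<\theta_0\le\bar\theta$. For large $L$ and $\theta\in[\theta_0,\bar\theta]$, each of $q_{\rm p}$, $q_{\rm np}$ and $q_{\rm np}-q_{\rm p}$ is of order $\sqrt L$.*

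*Proof. Step 1: the two optima.* Assign the configurations $N(s^*)$ permanently, without dummies. Type $j$ then sees an $M/M/s_j^*$ queue, whose mean queue length is at most $\rho_j/(s_j^*-\rho_j)\le2/\epsilon$. Thus $q_{\rm np}\le C\sqrt L$.

Under any policy, $X=Q+S$ dominates the population $X^\infty$ of an infinite-server system fed by the same jobs. Hence $a\cdot Q\ge(a\cdot X^\infty-L)^+$. The limiting coordinates of $X^\infty$ are independent Poisson variables with means $\rho_j$. The central limit theorem gives $q_{\rm p}\ge c\sqrt L$.

*Step 2: preemption can exploit avoidable waiting.* Let $\pi$ be non-preemptive with $q(\pi)\le q_{\rm np}+1$. Among integer vectors $0\le F\le Q$ for which $S+F$ is a sum of $L$ feasible configurations, choose one with $|F|$ largest.

A preemptive policy $\pi'$ simulates $\pi$ with the same arrivals, and serves $S'=\min(X',S+F)$, where $X'$ is its own population. It passes each real type-$j$ completion to the simulation with probability $\min(1,S_j/S_j')$. It also generates simulated completions at rate $\mu_j(S_j-S_j')^+$. The simulated job that finishes is uniform among those of its type in service.

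The simulation then has the law of $\pi$. The additional completions occur only when $X_j'<X_j$, so $X'\le X$ always. Moreover,
$$S'-S\ge F-(X-X').$$
Both $S$ and $S'$ have long-run mean $\rho$. Therefore
$$\liminf_{T\to\infty}\frac1T\mathbb E\int_0^T|F|\,dt\le q(\pi)-q(\pi')\le q_{\rm np}-q_{\rm p}+1. \tag{12}$$

Let $\Upsilon=\min(a\cdot Q,U)$. For a small constant $c_2$ we claim that
$$|F|\ge c\Upsilon-C\qquad\text{whenever }|Z|\le c_2L. \tag{13}$$
We may assume that $\Upsilon$ exceeds a large constant. Put $z=S+\Upsilon Q/(2a\cdot Q)$, so that $S\le z\le X$ and $a\cdot z\le L-\Upsilon/2$.

The other upper constraints of $L\,\mathrm{Conv}(\mathcal K)$ have nonnegative coefficients. They have slack at least $cL$ at $X$, and hence at $z$. So $z+K|\mathcal K|\mathbf 1\in L\,\mathrm{Conv}(\mathcal K)$. Rounding down the multiplicities in a representation of this point shows that $\lfloor z\rfloor$ can be packed. This proves (13).

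*Step 3: such waiting must occur.* Suppose that $q_{\rm np}-q_{\rm p}=o(\sqrt L)$ along a sequence with $L\to\infty$. Choose a large $T$ that nearly attains the lower limit in (12). Move the time origin to a uniformly random point of $[0,T-1]$. By (4), (12) and (13), uniformly in $t\in[0,1]$,
$$\mathbb E\big[|Z(t)|+|S(t)-\rho|+U(t)\big]\le C\sqrt L,\qquad \mathbb E\big[\Upsilon(t);\,|Z(t)|\le c_2L\big]=o(\sqrt L). \tag{14}$$

Condition on $|Z(0)|\le C\sqrt L$, an event of probability at least $1/2$. The jumps of $(M-M(0))/\sqrt L$ vanish, and by (14) its predictable variations converge in probability to $2\mu_jx_jt$. The martingale central limit theorem [7, Theorem 7.1.4] shows that it converges to a nondegenerate Brownian motion.

Since the sizes are not all equal, there is a vector $w$ with $a\cdot w=0$ and $\mathbf 1\cdot w=-1$. Fix a large number $g$. The constants $C$ below do not depend on $g$. With probability bounded away from zero as $L\to\infty$,
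$$|M(t)-M(0)-g^2t\sqrt L\,w|\le\sqrt L\qquad(0\le t\le1/g).$$
By (14), the following also hold with probability tending to one.

- The variable $\Upsilon\mathbb 1\{|Z|\le c_2L\}$ is at most $\sqrt L$ at both endpoints of $[0,1/g]$, and so is its integral.
- The total decrease of $P$ on this interval is at most $C\int_0^{1/g}U\,dt+\sqrt L$. This uses Lemma 4, since the compensated count of drops has variance $O(\sqrt L)$.

Work on the intersection of these events. The identity $U-a\cdot Q=\epsilon L-a\cdot Z$ gives
$$U+|Q|\le C(\Upsilon+\sqrt L+|a\cdot Z|). \tag{15}$$
Use $|S-\rho|\le|Z|+|Q|$ in (1), and apply Gronwall's inequality up to the first time that $|Z|>c_2L$. It gives $|Z|\le Cg\sqrt L$, so for large $L$ that time is not reached.

Consequently $\int_0^{1/g}|S-\rho|\,dt\le C\sqrt L$, and
$$|Z(t)-g^2t\sqrt L\,w|\le C\sqrt L .$$
Now (15) gives $U+|Q|\le C(\Upsilon+\sqrt L)$. By Lemma 4(1), $P$ is within $C\sqrt L$ of $\mathbf 1\cdot Z$ at both endpoints. It therefore falls by at least $(g-C)\sqrt L$. But its total decrease is at most $C\sqrt L$, a contradiction for large $g$. ∎

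### 4.6 Proof of Theorem 2

First let $\omega\le\omega_0$, with $\omega_0$ small. By (2) and (3), Proposition 7 applies to Algorithm 1 with $B=\Delta$. It gives $q_{\rm np}\le q_0+C\Delta$.

For the preemptive variant take $B=\omega^{1/3}\Delta$. Then $\tau\ge c\,\omega^{-4/3}$ and $\Gamma(B)\le C\Delta/\omega$. Proposition 7 gives $q_{\rm p}\le q_0+C\omega^{1/3}\Delta$. Since $\theta^{1/3}/\epsilon\le\omega^{1/3}\Delta$, inequality (5) gives $q_{\rm p}\ge q_0-C\omega^{1/3}\Delta$. This proves parts 1 and 3 in this case.

For part 2, fix a small constant $\kappa$ and put $y=\kappa\Delta$. If $\epsilon\ge L^{-3/2}$, then $y\le L$. Suppose that a non-preemptive policy has
$$m+u/\theta\le\kappa\Delta/(2C_3).$$
By (3), $\sqrt L\le\omega\Delta$, so Proposition 5 applies when $\omega_0$ is small. It gives
$$2\kappa\Delta\ge c\,\Gamma(\kappa\Delta)\ge c\,\Gamma(\Delta)\ge c\Delta,$$
which is false for small $\kappa$. Hence (5) yields $q_{\rm np}\ge q_0+(c-C\omega^{1/3})\Delta$. Part 2 follows after decreasing $\omega_0$.

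Finally, let $\omega>\omega_0$. For large $L_0$ this forces $\theta\ge(\omega_0/2)^4$. Then $\Delta\asymp\sqrt L\asymp1/\epsilon$, and Proposition 8 gives parts 1 and 2. ∎

## 5 Generalizing to Unequal Servers

Theorem 2 also holds for $L$ identical racks, each containing a fixed collection of unequal servers. Take $\mathcal K$ to be the Minkowski sum of their configuration sets, and impose Assumptions 1 and 2 on it.

Treating a rack as one server preserves the preemptive optimum. It can only enlarge the class of non-preemptive policies, so the lower bounds carry over. Our non-preemptive policies reassign only empty racks. They can therefore be implemented with a fixed placement inside the rack for each configuration.

## 6 Conclusions

For large Markovian clusters with a single bottleneck and unequal job sizes, the parameter $\epsilon^2L$ decides whether preemption matters in heavy traffic. Under square-root staffing, preemption improves delay by a constant factor. At heavier loads, stalling recovers the preemptive optimum to first order, and its relative error $(\epsilon^2L)^{1/4}$ has the best possible order down to $\epsilon=L^{-3/2}$.

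Our constants depend on the packing constraints and are not optimized. Unlike the algorithm of [15], ours needs the arrival rates and central coordination. It remains open whether a distributed rule without this knowledge attains the same gap. The cases of several bottlenecks and of $\epsilon^2L\to\infty$ are also open.

## Appendix A: Proofs

### A.1 Proof of Lemma 3

The function $t\mapsto\mathbb E|Q(t)+S(t)|$ is Lipschitz and has bounded time averages, so it is $o(t)$. Hence $\langle\mathcal Ag\rangle=0$ for every $g$ that is Lipschitz on $\{Z\ge-\rho\}$.

*First moments.* Linear $g$ gives $\langle S\rangle=\rho$. Thus $\langle U\rangle=\epsilon L$ and $\langle Z\rangle=\langle Q\rangle$. Since $S_j-\rho_j\le Z_j$,
$$\mathcal A(Z_j^-)^2\le-2\mu_j(Z_j^-)^2+CL.$$
It follows that $\langle(Z_j^-)^2\rangle\le CL$ and $\langle(W^-)^2\rangle\le CL$. Now (4) follows from $|Z_j|=Z_j+2Z_j^-$ and
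$$\langle|S_j-\rho_j|\rangle=2\langle(S_j-\rho_j)^+\rangle\le2\langle Z_j^+\rangle .$$

*The workload is spread out.* Consider an interval $[w,w+z]$ with $z\ge1$. Let $g'$ vanish to the left of $w$, and let $g''$ be the indicator of $[w,w+z+b_J]$. Convexity and the contribution of arrivals give
$$\mathcal Ag(W)\ge-(z+b_J)\epsilon L+cL\,\mathbb 1\{w\le W\le w+z\}.$$
So the interval has average probability at most $C\epsilon z$. Chebyshev's inequality gives $\langle\mathbb 1\{W<-\theta^{1/3}/\epsilon\}\rangle\le C\theta^{1/3}$. Together these imply
$$\langle\mathbb 1\{W\le z\}\rangle\le C(\epsilon z+\theta^{1/3})\qquad(z\ge0). \tag{16}$$
This proves the claim about $3R$ when $c_1$ and $\theta$ are small.

*The cost.* For $g=(W^-)^2/2$,
$$\mathcal Ag\le-W^-(U-\epsilon L)+CL\,\mathbb 1\{W\le b_J\}.$$
Using (16) and $\theta\le1$, we get $\langle W^-U\rangle\le CL\theta^{1/3}$.

Next take $g'(w)=\min(w,R')$ with $R'\ge R$. Then
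$$\mathcal Ag\ge\min(W,R')(U-\epsilon L)+\tfrac12\sum_jb_j^2(\lambda_j+\mu_jS_j)\,\mathbb 1\{W\le R'-b_J\}.$$
Average and let $R'\to\infty$ to obtain
$$\epsilon L\langle W\rangle\ge(1-\epsilon)\sigma L+Ru-CL\theta^{1/3}.$$
By Assumption 2,
$$b_J\langle|Q|\rangle=\langle W\rangle+\sum_j(b_J-b_j)\langle Q_j\rangle\ge\langle W\rangle+cm .$$
The last two displays give (5). ∎

### A.2 Proof of Lemma 6

We use the Burkholder–Rosenthal inequality [11]. If a martingale starts at zero, has jumps of size at most 1, and has total predictable quadratic variation $\mathcal V$, then its maximal absolute value has $L^p$ norm at most $C_p(\|\mathcal V^{1/2}\|_p+1)$ for $p\ge2$.

Until Step 5, constants do not depend on $A$. We take $\tau\ge A$ and $L$ large. The definitions give
$$A\le n\le v_i\le\min(c_0L,\,B\tau^{-3/4}),\qquad \epsilon L\le\frac LB\le\frac nA,\qquad B\ge A\tau,\qquad \frac L{B^2}\le\frac1{A\tau}. \tag{17}$$

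We also use a reflection bound. Suppose that on some interval
$$Q_j=(\text{a nonnegative path})+(\text{a perturbation})+(\text{new dummies}).$$
Since $Q_j=0$ whenever a dummy is created, the number of new dummies is at most the largest absolute value of the perturbation. Thus $Q_j$ stays within twice that value of the path.

*Step 1: quiet phases.* A cycle starts with $r\le B/4$. Apart from dummies, each queue has drift at most $C(\delta+L/B)$ in absolute value. For small $c_0$, its perturbation during the phase is at most $B/8+1+B/16\le B/4$.

Hence $r\le B/2$, no dummy of type $j<J$ is created, and $|Q-Q(t_k)|\le CB$. By Doob's inequality, the phase stops early with probability at most $CLT_0/B^2\le Cc_0\le1/2$.

*Step 2: one attempt.* Condition on the history at the start of an attempt with speed $v$ and tolerance $d$. Both $s$ and $s^*$ are within $Cv$ of $Lx$. By Lemma 1, a switch needs at most $Cv$ empty servers of each configuration.

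Stalled servers empty within a round independently, each with probability at least $(1-e^{-\min_j\mu_j})^K$. For large $C_0$, Chebyshev's inequality shows that a round succeeds with probability at least $1/2$. For small $c_0$, enough servers are available to stall.

The total switching time $G$ of the attempt therefore satisfies $\|G\|_p\le C_p$. Throughout the attempt $|S-\rho|\le Cv\le CB$, and $\int U\,dt\le CvG$. In the preemptive variant, $G=0$.

Let $z_j=Q_j-B$ at the start, and let $h(t)\in[0,h]$ be the time spent so far in step (c). Counting dummies from the start of the attempt, for $j<J$ we have
$$Q_j(t)=B+z_j\Big(1-\frac{h(t)}h\Big)+g_jh(t)+\mathcal E_j(t)+D_j(t). \tag{18}$$
The constant $|g_j|\le C$ comes from rounding $y$ to $s$. The error satisfies
$$|\mathcal E_j(t)|\le\eta:=M^*+Cv(1+G),$$
where $M^*$ is the largest movement of $M$ during the attempt. The martingale inequality gives
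$$\|\eta\|_p\le C_p\big(\sqrt{L(h+1)}+v\big),\qquad\|(\eta-d)^+\|_p\le C_p(\sqrt L+v). \tag{19}$$
For the second bound, note that $M^*$ is at most $d+1$ plus the largest movements of $M$ during the two switches.

Let $\bar r=\max(r,B)=vh$, evaluated at the start. Apply the reflection bound to (18), and to queue $J$ with a constant path. Every queue moves by at most $C(\bar r+\eta)$, and $I$ increases by at most the same amount. Moreover, $r$ increases by at most $2(Ch+\eta)$. If step (c) is not stopped early, the attempt ends with $r\le2(Ch+\eta)$.

*Step 3: good corrections.* Call attempt $i\le i^*$ *clean* if $\eta_i<d_i$, and *rough* if $\eta_i\ge2d_i$. Call a correction *good* if it ends by attempt $i^*$ and has no rough attempt. Otherwise call it *bad*.

Suppose an attempt starts with $r\le B$. Then $h=B/v_i$ and $|g_j|h\le CB/A\le B/8$. The two drift terms in (18) form a convex combination of $z_j$ and $g_jh$, so their sum is at most $\max(r,B/8)$ in absolute value. By induction, as long as no attempt is rough,
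$$r\le B/2+\sum_{i\le i^*}2d_i\le3B/4,$$
and no dummy of type $j<J$ is created. A clean attempt then ends with $r\le B/8+B/16$, which finishes the correction.

For $i\le i^*$ we have $2^i\le\tau^{1/12}$. By (17), each of $L/(v_iB)$, $L/B^2$ and $v_i^2/B^2$ is at most $C8^{-i}/A$. Also $(\sqrt L+v_i)/d_i\le C\tau^{-1/3}$. Given a history with no rough attempt, (19) with $p=2$ and $p=24$ yields, for large $A$,
$$\mathbb P(\text{attempt }i\text{ is not clean})\le C2^{-i}/A\le2^{-i-1},\qquad\mathbb P(\text{attempt }i\text{ is rough})\le C\tau^{-8}.$$
Consequently, for $i\le i^*+1$,
$$\mathbb P(\text{attempt }i\text{ occurs, with no earlier rough attempt})\le2^{-i(i+1)/2}. \tag{20}$$
At $i=i^*+1$ this bound is at most $\tau^{-8}$ for large $\tau$. Hence $\mathbb P(\text{bad})\le C\tau^{-8}$.

*Step 4: the size of any correction.* Set $\bar r_i=\eta_i=0$ for attempts that do not occur. By (17) and (19), for large $A$ and conditionally on the start of any attempt,
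$$\|2(Ch+\eta_i)\|_4\le C(A^{-1/2}+\tau^{-1/2})\,\bar r_i\le\bar r_i/8 .$$
Step 2 gives $\|\bar r_{i+1}\|_4\le2\|\bar r_i\|_4$ for every $i$.

For $i>i^*$ there is no early stopping, and a further attempt occurs only if $r>B/4$. In that case $\bar r_{i+1}\le4r$, so $\|\bar r_{i+1}\|_4\le\frac12\|\bar r_i\|_4$. Since $\bar r_0=B$, the sum $\Xi=\sum_i(\bar r_i+\eta_i)$ satisfies
$$\|\Xi\|_4\le C2^{i^*}B\le CB\tau .$$

The correction therefore ends almost surely. Its duration is at most $C\Xi/n$, and the queues and $I$ change by at most $C\Xi$ during it. The Cauchy–Schwarz inequality gives
$$\mathbb E_k[\Xi;\text{bad}]\le CB\tau^{-3},\qquad\mathbb E_k[\Xi^2;\text{bad}]\le CB^2\tau^{-2}. \tag{21}$$

*Step 5: the two estimates.* Choose $C_2$ so that $W\le C_2B$ whenever $Q_J=0$ and $r\le B$. Dummies created in a quiet phase or a good correction then contribute nothing to (10).

During attempt $i$ of a good correction, $|Q|\le|Q(t_k)|+C(i+1)B$. By (20), stalls in good corrections contribute at most
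$$C\sum_i2^{-i(i+1)/2}\,8^in\,\big(|Q(t_k)|+(i+1)B\big)\le Cn\,(|Q(t_k)|+B).$$
This contribution is absent in the preemptive variant. By (21), bad corrections contribute at most
$$C\,\mathbb E_k\big[(|Q(t_k)|+\Xi)\,\Xi;\ \text{bad}\big]\le C\,\frac n\tau\,(|Q(t_k)|+B).$$
This proves (10).

Finally, $r>B$ occurs only in a bad correction. The left side of (11) is therefore at most $C\,\mathbb E_k[\Xi^2;\text{bad}]/n\le CB/\tau$. ∎
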